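# A Short Proof of the Aho–Lee Bound for Covering Paths and Directed Postman Tours

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a directed graph with $n$ vertices, $m$ edges, nonnegative real costs, and no limit on how often an edge may be used. Aho and Lee showed that a cheapest postman tour, or a cheapest collection of source-to-sink paths covering all edges, can be found in $O(n(m+n\log n)\log(2+m/n))$ arithmetic steps. We give a short proof of this theorem. The algorithm only doubles a flow and sends single units to or from a fixed vertex. It computes at most one shortest path for each binary digit 1 in the vertex imbalances, so the bound follows by counting digits. For completeness, we also derive Aho and Lee's bounds for the variants with capacities and for minimum flows.

## 1. Test Paths, Postman Tours, and Scaling

A test suite for a program should exercise every edge of its flow graph, and should be small or cheap to run. Aho and Lee [1987] turned this requirement, and a similar one for circuits, into a family of network problems. We use their names for these problems.

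Let $G$ be a directed graph with $n$ vertices, none isolated, and $m$ edges. Loops and parallel edges are allowed. Each edge $e$ has a real cost $c(e)\ge0$ and integer bounds $0\le l(e)\le u(e)$, where $u(e)$ may be infinite. For an integer-valued function $f$ on the edges, put
$$cost(f)=\sum_e c(e)f(e),\qquad |f|=\sum_e f(e).$$
The *index* $\beta(v,f)$ is the sum of $f$ over the edges leaving $v$ minus its sum over the edges entering $v$. The indices always add up to zero.

There are four kinds of problem. In the first two, $G$ has a source $s$ with no entering edge and a sink $t$ with no leaving edge. In the last two, it has a distinguished origin $O$.

**Problem CP.** *Covering paths.* Find a collection of $s$–$t$ paths, not necessarily simple, that together use each edge $e$ between $l(e)$ and $u(e)$ times. Its *value* is the number of paths.

**Problem F.** *Flow.* Find an integer-valued $f$ with $l\le f\le u$ whose index is zero except at $s$ and $t$. Its value is $\beta(s,f)$.

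**Problem PT.** *Postman tour.* Find a closed path from $O$ that uses each edge $e$ between $l(e)$ and $u(e)$ times. Its value is the number of departures from $O$.

**Problem C.** *Circulation.* Find an integer-valued $f$ with $l\le f\le u$ whose index is zero everywhere. Its value is the sum of $f$ over the edges leaving $O$.

Paths pay $c(e)$ for each use of $e$. Subscript 1 asks for minimum value, subscript 2 for minimum cost among the solutions of minimum value, and subscript 3 for minimum cost. Superscript $(0)$ allows arbitrary bounds, $(1)$ means $l\equiv1$, and $(2)$ means $l\equiv1$ and $u\equiv\infty$. Thus $PT_3^{(2)}$ is the directed Chinese-postman problem.

Solving a problem includes detecting infeasibility. Arithmetic operations take unit time, and logarithms are binary. We write
$$S=m+n\log n,\qquad L=\sum_e l(e).$$

The main result of Aho and Lee is their Theorem 5.2, together with its counterpart for tours and circulations in their Theorem 7.1.

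**Theorem 1.1** (Aho and Lee). *For nonnegative real costs, Problems $CP_i^{(2)}$, $F_i^{(2)}$, $PT_i^{(2)}$, and $C_i^{(2)}$, $i=2,3$, can be solved in time $O(nS\log(2+m/n))$.*

They write the last factor as $\log(m/n)$. The added 2 keeps it meaningful when $m$ is close to $n$.

Their proof builds an auxiliary network for each of the two objectives. For $i=2$ it first determines the minimum value by three maximum-flow computations. It then adapts the "pseudo-extreme" flows of Edmonds and Karp [1972], and relies on that paper's method for the optimality criterion and the number of augmentations.

The simplest earlier route we know is the right-hand-side scaling algorithm of Orlin [1993], started at a scale $\Delta$ near $m/n$. (See Korte and Vygen [2012] for a textbook account, and Abdulaziz and Ammer [2026] for a formal analysis of such algorithms.) It ships $\Delta$ units at a time from vertices of large excess to vertices of large deficit, and halves $\Delta$ when either class is empty. Besides the standard Lemmas 3.1 and 3.2 below, its analysis needs three things:

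- an invariant that residual capacities are multiples of $\Delta$;
- a bound on the imbalance left by a phase, argued according to which class became empty;
- a separate estimate for the first phase, which produces $\log(m/n)$ in place of $\log m$.

Our proof keeps the two lemmas and needs none of these three steps. The endpoints of all augmentations are fixed in advance by the binary digits of the vertex imbalances. No excess is ever examined, and no starting scale has to be tuned. The count of augmentations reduces to the fact that an integer $a\ge0$ has at most $\log(1+a)$ digits equal to 1.

The ingredients are old. Shortest-path augmentation with potentials is due to Tomizawa [1971] and Edmonds and Karp [1972]. Doubling an optimal solution and then inserting the next digit is the bit scaling of Edmonds and Karp, Röck [1980], and Gabow [1985]. As we recall it, the scaling algorithm in Cook et al. [1998, Chapter 4] also lets a root absorb the rounding of the other demands. Our contribution is the fixed schedule and its vertex-by-vertex count, and we claim no new time bound. Much faster algorithms exist for polynomially bounded integer costs [Chen et al., 2022; Wice, 2026], but they are far more involved and their bounds do not cover arbitrary real costs.

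Sections 2 and 3 prove Theorem 1.1. Apart from elementary graph algorithms, they use one outside result: Dijkstra's algorithm with Fibonacci heaps finds shortest paths from one vertex, for nonnegative lengths, in time $O(S)$, and only adds and compares lengths [Fredman and Tarjan, 1987]. Section 4 treats the other variants and is not needed for the main theorem.

## 2. Reduction to One Balancing Problem

*Source and sink.* Merge $s$ and $t$ into an origin $O$. Flows become circulations, and covering paths concatenate to a tour. Conversely, cutting a tour at each visit to $O$ gives covering paths. Values and costs are preserved, so it suffices to treat $PT$ and $C$.

*Tours.* Let $l\equiv1$. A tour can exist only if $G$ is connected, and counting its uses of each edge gives a circulation. Conversely, let $G$ be connected and let $f$ be a circulation. The graph with $f(e)$ copies of each edge $e$ has an Euler tour, which can be found in time $O(|f|)$. So it suffices to find an optimal circulation with $|f|=O(mn)$.

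*Two objectives.* For $i=2$, replace $c(e)$ by the pair $(1,c(e))$ if $e$ leaves $O$, and by $(0,c(e))$ otherwise. Add pairs coordinatewise and compare them lexicographically. A cheapest circulation then minimizes the value first and the original cost second. All our arguments hold for nonnegative costs in any totally ordered abelian group, so they cover $i=2$ and $i=3$ together.

*Lower bounds.* As in Aho and Lee's balancing method, write $f=l+x$. Put $\bar u=u-l$ and $b(v)=-\beta(v,l)$. Then
$$\sum_v b(v)=0,\qquad |b(v)|\le L,\qquad \sum_v|b(v)|\le 2L. \tag{1}$$
Call an integer-valued $x$ with $0\le x\le\bar u$ a *preflow*, and call it *balancing* if $\beta(v,x)=b(v)$ for every $v$. The function $l+x$ is a circulation exactly when $x$ is a balancing preflow. It remains to find a cheapest balancing preflow.

## 3. An Algorithm for Unbounded Capacities

### 3.1. Sending one unit

This subsection is standard and holds for any $\bar u$. The *residual graph* $R(x)$ of a preflow $x$ has, for each edge $e=(v,w)$,

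- a forward arc $(v,w)$ of cost $c(e)$, if $x(e)<\bar u(e)$;
- a backward arc $(w,v)$ of cost $-c(e)$, if $x(e)>0$.

Given a function $p$ on the vertices, the *reduced cost* $c_p$ of an edge or arc $(v,w)$ is its cost plus $p(v)-p(w)$. We say that $p$ *certifies* $x$ if every arc of $R(x)$ has nonnegative reduced cost. In particular, $p=0$ certifies $x=0$.

**Lemma 3.1.** *A certified preflow $x$ is cheapest among the preflows with the same indices.*

*Proof.* For every preflow $y$,
$$\sum_e c_p(e)y(e)=cost(y)+\sum_v p(v)\beta(v,y).$$
If $y$ has the same indices as $x$, it follows that
$$cost(y)-cost(x)=\sum_e c_p(e)\,(y(e)-x(e)).$$
If $y(e)>x(e)$, the forward arc of $e$ is in $R(x)$, so $c_p(e)\ge0$. If $y(e)<x(e)$, the backward arc is in $R(x)$, so $c_p(e)\le0$. Every term is therefore nonnegative. □

**Lemma 3.2.** *Suppose that $p$ certifies $x$ and that $R(x)$ has a path from $a$ to $z\ne a$. In time $O(S)$ we can update $x$ and $p$ so that $p$ still certifies $x$, the index of $a$ rises by one, the index of $z$ falls by one, and no other index changes. The total $|x|$ rises by at most $n$.*

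*Proof.* Compute the distances $d$ from $a$ in $R(x)$ under $c_p$, and a simple shortest $a$–$z$ path $P$. Put $\delta(v)=\min\{d(v),d(z)\}$, where $d(v)=\infty$ if $v$ is unreachable. By the triangle inequality and $c_p\ge0$, every residual arc satisfies
$$\delta(w)\le\delta(v)+c_p(v,w),$$
with equality on $P$. Hence $p+\delta$ certifies $x$ and gives the arcs of $P$ reduced cost zero.

Replace $p$ by $p+\delta$. Raise $x$ by one on the edges that $P$ uses forward, and lower it by one on those that $P$ uses backward. The indices and $|x|$ change as stated. Each new residual arc is the reverse of an arc of $P$, so its reduced cost is zero. □

We call this operation $\mathrm{Send}(a,z)$.

### 3.2. Doubling and sending

Now let $l\equiv1$ and $u\equiv\infty$. Then $L=m$, and $b(v)$ is the in-degree of $v$ minus its out-degree. We build the required indices by Horner's rule. *Digit $k$* of an integer means the coefficient of $2^k$ in its binary expansion.

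**Algorithm 1.** *Cheapest balancing preflow on a strongly connected graph.*

1. Choose any vertex $r$. Set $x=0$ and $p=0$.
2. For $k=\lfloor\log m\rfloor,\ldots,1,0$, perform the following round.
   - (a) Replace $x$ by $2x$.
   - (b) For each $v\ne r$ such that digit $k$ of $|b(v)|$ is 1, call $\mathrm{Send}(v,r)$ if $b(v)>0$, and $\mathrm{Send}(r,v)$ if $b(v)<0$.
3. Return $x$. □

The final preflow need not pass through $r$, because later calls can cancel earlier flow along backward arcs.

**Theorem 3.1.** *Let $G$ be strongly connected, with $l\equiv1$ and $u\equiv\infty$. Algorithm 1 returns a cheapest balancing preflow $x$, with $|x|\le2mn$, after at most*
$$\sum_v\log(1+|b(v)|)\;\le\; n\log(1+2m/n) \tag{2}$$
*calls to Send.*

*Proof.* Since $u\equiv\infty$, the graph $R(x)$ contains $G$, so every call finds a path. For the same reason $R(2x)=R(x)$, so doubling preserves the certificate. Thus $p$ certifies $x$ throughout.

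A unit sent for $v$ in round $k$ is afterwards doubled $k$ times. It therefore contributes $2^k$, with the sign of $b(v)$, to the final index of $v$, and affects no other index except that of $r$. Summing over the digits gives $\beta(v,x)=b(v)$ for all $v\ne r$. The same holds at $r$, because both sides sum to zero over the vertices. So $x$ is balancing, and it is cheapest by Lemma 3.1.

The same unit contributes at most $2^kn$ to $|x|$. Hence $|x|\le n\sum_v|b(v)|\le2mn$.

If $h$ calls are made for $v$, then $|b(v)|$ has $h$ digits equal to 1, so $|b(v)|\ge2^h-1$. This gives the first bound in (2). The second follows from (1) and the concavity of the logarithm. □

*Proof of Theorem 1.1.* A circulation is a sum of directed cycles. So the problem is infeasible if some edge joins two different strong components, and we can test this in linear time.

Otherwise $G$ is a disjoint union of strongly connected graphs, and we run Algorithm 1 on each. The left side of (2) is additive over components, so (2) bounds the total number of calls. They take time $O(nS\log(2+m/n))$. Doubling and reading digits take time $O(m\log m)$, which is within this bound because $\log m=\log n+\log(m/n)$.

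The circulation $f=1+x$ is optimal and has $|f|=O(mn)$. By Section 2, it yields an optimal flow, tour, or collection of paths, whenever one exists, in $O(mn)$ further time. □

## 4. Bounded Capacities and Minimum Values

We now recover the remaining time bounds in Aho and Lee's summary tables. The methods in this section are classical, and costs are still nonnegative.

### 4.1. Minimum cost

The first bound below comes from successive shortest paths, and the second from bit scaling in the manner of Röck [1980].

**Theorem 4.1.** *For $i=2,3$, Problems $F_i^{(0)}$ and $C_i^{(0)}$ can be solved in time $O(m+LS)$, and also in time $O(mS\log(2+L))$. Problems $CP_i^{(1)}$, $F_i^{(1)}$, $PT_i^{(1)}$, and $C_i^{(1)}$ can be solved in time $O(mS)$.*

*Proof.* Start with $x=0$ and $p=0$. While $x$ is not balancing, choose $a$ with $\beta(a,x)<b(a)$, and let $A$ be the set of vertices reachable from $a$ in $R(x)$. If some $z\in A$ has $\beta(z,x)>b(z)$, call $\mathrm{Send}(a,z)$.

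If there is no such $z$, then $\sum_{v\in A}\beta(v,x)<\sum_{v\in A}b(v)$. But $x$ saturates the edges leaving $A$ and vanishes on those entering $A$. No preflow has a larger net flow out of $A$, so the problem is infeasible.

Each call lowers $\sum_v|b(v)-\beta(v,x)|$ by two. By (1) there are at most $L$ calls, and $|x|\le nL$. Lemma 3.1 now gives the bound $O(m+LS)$. Taking $L=m$ and applying Section 2 gives the last assertion.

For the scaling bound we may assume $L\ge1$. Removing a cycle from a balancing preflow does not raise its cost, and a balancing preflow without cycles is a sum of at most $L$ paths. So we may replace $\bar u$ by $\min\{\bar u,L\}$.

Join a vertex $r$ to every other vertex, in both directions, by artificial edges of infinite capacity and cost zero. Then prefix every cost with a new leading coordinate, equal to 1 on artificial edges and 0 elsewhere. An optimum avoids the artificial edges exactly when the original problem is feasible, and in that case solves it.

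Run Algorithm 1 with $k$ starting at $\lfloor\log L\rfloor$, building the capacities of the original edges by Horner's rule as well. They start at zero and are doubled along with $x$, which leaves $R(x)$ unchanged. In round $k$, we raise the capacity of $e=(v,w)$ by one if digit $k$ of $\bar u(e)$ is 1. There are two cases.

- If $c_p(e)\ge0$, then $p$ remains a certificate.
- If $c_p(e)<0$, then $e$ was saturated and is not a loop. Raise $x(e)$ by one too. The only residual arc this can create is the backward arc $(w,v)$, whose reduced cost is positive. That arc is now present, so we can call $\mathrm{Send}(w,v)$, which restores the indices.

As in Theorem 3.1, the final preflow is certified and balancing, now for the capacities $\bar u$. Each round makes at most $m+n=O(m)$ calls. □

### 4.2. Minimum value

Here we find a feasible flow and then return as much of it as possible from sink to source [Ford and Fulkerson, 1962; Even, 1979]. We use two facts about maximum flows with integer capacities.

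- An integer maximum flow can be found in time $O(mn\log n)$ [Sleator and Tarjan, 1983].
- Dinic's algorithm [1970] has at most $n$ phases and augments along simple paths. A phase takes time $O(m)$, plus $O(n)$ for each path [Tarjan, 1983]. It therefore takes time $O(mn)$ when the maximum value is $O(m)$.

**Theorem 4.2.** *Problems $F_1^{(0)}$ and $C_1^{(0)}$ can be solved in time $O(mn\log n)$. Problems $CP_1^{(1)}$, $F_1^{(1)}$, $PT_1^{(1)}$, and $C_1^{(1)}$, including the case $u\equiv\infty$, can be solved in time $O(mn)$.*

*Proof.* Give the edges of $G$ the capacities $\bar u$. Add a new source with an edge of capacity $b(v)$ to each $v$ with $b(v)>0$. Add a new sink with an edge of capacity $-b(v)$ from each $v$ with $b(v)<0$. Balancing preflows correspond to flows that saturate all the new edges. One maximum flow therefore gives a circulation $f$ or shows that none exists.

Split $O$ into $s$ and $t$, so that $f$ becomes an $s$–$t$ flow. Form a network that has, for each edge $e=(v,w)$, an arc $(v,w)$ of capacity $u(e)-f(e)$ and an arc $(w,v)$ of capacity $f(e)-l(e)$. Augmenting $f$ by a $t$–$s$ flow of value $\varphi$ in this network gives a feasible flow whose value is smaller by $\varphi$. Every feasible $f'$ of smaller value arises in this way, from the positive and negative parts of $f'-f$. So a maximum $t$–$s$ flow gives an optimum.

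If $l\equiv1$, the first maximum flow has value at most $m$. In Dinic's algorithm each of its units follows a simple path, and so leaves $O$ at most once. Thus $f$ has value at most $2m$, which also bounds the second maximum flow. Both computations take time $O(mn)$. They send at most $3m$ units along simple paths, so the final flow has total $O(mn)$, and Section 2 applies. □

## 5. Conclusions

When capacities are unbounded, a certified preflow can be doubled without any search, and one unit of its imbalance can be moved by one shortest-path computation. Horner's rule then reaches the required imbalances with at most one computation per nonzero digit. This proves Theorem 1.1 and explains its logarithmic factor: $n$ integers of total magnitude at most $2m$ have at most $n\log(1+2m/n)$ nonzero binary digits.

Table 1 lists the bounds proved here. Aho and Lee's NP-completeness results, for paths and tours with general lower bounds and for mixed graphs, are separate statements that we have not revisited.

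| Edge bounds | Problems | Minimum value ($i=1$) | Cost objectives ($i=2,3$) |
|---|---|---|---|
| $l\equiv1,\ u\equiv\infty$ | $CP,F,PT,C$ | $mn$ | $nS\log(2+m/n)$ |
| $l\equiv1$ | $CP,F,PT,C$ | $mn$ | $mS$ |
| arbitrary integers | $F,C$ | $mn\log n$ | $\min\{m+LS,\ mS\log(2+L)\}$ |

Table 1. Orders of running time for directed graphs with nonnegative costs, where $S=m+n\log n$ and $L=\sum_e l(e)$.
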